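# Feature Screening for Arbitrary Interval-Valued Responses: The Detection Boundary for Rare Binary Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong et al. (2023) screen skill words in job advertisements by the absolute distribution difference (ADD) between two Turnbull estimates of the posted salary. Their guarantee assumes a censoring model with a fixed set of endpoints. We ask how large the ADD must be when nothing is assumed about how the intervals arise. We allow every law of intervals on a finite grid of any size, and weight the ADD by the distribution of the endpoints. Suppose that each of $p$ binary predictors is present in about $m$ of $n$ observations and is rare, meaning $\log p\le m\le n^{7/10}(\log np)^{-1/5}$. We prove that, up to powers of $\log n$, the smallest ADD at which a predictor can be separated from predictors independent of the interval is
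$$\Big(\frac{\log p}{m^2}\Big)^{1/7}+\Big(\frac{\log p}{m}\Big)^{1/2}.$$
The lower bound does not require rarity and holds for data coarsened at random. The upper bound rests on a deterministic theorem. Given any interval law, intervals can be assigned to about $t^{-3}$ classes so that, up to logarithmic factors, every change of order $t$ in Turnbull's functional changes the class frequencies by order $t$ in Hellinger distance.

**Keywords:** Feature screening; Informative censoring; Interval-valued response; Minimax testing; Nonparametric maximum likelihood

## 1. Introduction

Job advertisements describe the required skills in words and the pay as a range. To find the words that matter, Zhong et al. (2023) treated each range as a case 2 interval-censored observation. They computed the estimator of Turnbull (1976) for the advertisements with and without a word, and ranked words by the area between the two curves. Their sure screening theorem covers signals of order $n^{-\tau}$ for every $\tau<1/2$, provided that $\log p=o(n^{1-2\tau})$.

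Two difficulties remain. The first is that a salary range is chosen by an employer, and there is no inspection process whose regularity could be assumed. Turnbull's estimator is known to be consistent under a fixed inspection law (Schick and Yu 2000; van der Vaart and Wellner 2000), with rates under further conditions (Song 2004). Screening and testing methods such as Hu et al. (2020) and Wu and Halabi (2026) also work within censoring models. We know of no screening guarantee in this literature that is uniform over all interval laws.

The second difficulty is that many words are rare. In the data of Zhong et al. (2023), 366 of the 1043 words occur in fewer than five advertisements. The number of possible ranges can then far exceed the number of advertisements containing a word, so an approximation that fixes the set of endpoints says little.

In this article, we remove all assumptions on the interval law and obtain bounds that do not depend on the number of endpoints. There are three contributions. First, we show that a change of size $t$ in Turnbull's functional is always visible in a histogram with about $t^{-3}$ classes. Second, we use this histogram to build a screening procedure that never estimates the distribution in the rare group. Third, we prove that for rare words no procedure does better, up to powers of $\log n$. For a rare word with $m$ occurrences and signal $m^{-\tau}$, the familiar limit $m^{1-2\tau}$ on $\log p$ is correct only for $\tau\le1/5$. It becomes $m^{2-7\tau}$ for $1/5<\tau<2/7$, and uniform screening is impossible for $\tau>2/7$.

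Section 2 gives the setup, and Section 3 presents the method and the main theorems. Section 4 describes a least favorable example, and Section 5 concludes. All proofs are in the Supplementary Materials below.

## 2. Setups

Only the order of the salary values matters, so we take the grid to be $\{1,\dots,L\}$ with $L$ finite but arbitrary. An interval is $e=\{a,\dots,b\}$, with endpoints $a-1$ and $b$. Exact, left-censored and right-censored observations are included. For a vector $u$, write $u(e)=\sum_{x\in e}u_x$.

Let $Q$ be any law on intervals. A *Turnbull distribution* of $Q$ is a probability vector $u$ that maximizes $\sum_eQ(e)\log u(e)$. With the convention $0/0=0$, it is characterized by
$$\sum_{e\ni x}\frac{Q(e)}{u(e)}\le1\quad\text{for all }x,\qquad\text{with equality if }u_x>0 \tag{2.1}$$
(Gentleman and Geyer 1994). For an empirical law, it is Turnbull's estimator. All our statements hold for every choice of maximizer.

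The data are *coarsened at random* if a latent value $x$ is reported as $e\ni x$ with a probability that depends only on $e$. In that case the latent distribution satisfies (2.1). Conversely, every pair $(Q,u)$ satisfying (2.1) arises in this way (Gill, van der Laan, and Robins 1997): report $e$ with probability $Q(e)/u(e)$, and assign any remaining probability to $\{x\}$.

We observe $n\ge2$ independent copies of $(\mathcal I,X_1,\dots,X_p)$, where $\mathcal I$ is an interval and the $X_k$ are nonconstant binary predictors. Let $Q_{+k}$ and $Q_{-k}$ be the laws of $\mathcal I$ given $X_k=1$ and $X_k=0$. Let $F_{+k}$ and $F_{-k}$ be their Turnbull distribution functions. The *endpoint law* $\mu$ of an interval law is the distribution of one of the two endpoints, chosen by a fair coin. We define the ADD as
$$\omega_k=\int|F_{+k}-F_{-k}|\,d\mu_{-k}. \tag{2.2}$$
This is definition (3.1) of Zhong et al. (2023) with weight $W=\mu_{-k}$. Under coarsening at random, it compares the latent salary distributions. Under informative reporting, it compares the population versions of the two Turnbull estimates. We call $k$ *null* if $X_k$ is independent of $\mathcal I$.

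A *rectangle* is a set of intervals obtained by restricting each of $a$ and $b$ to a run of consecutive integers. We write $Qf=\sum_eQ(e)f(e)$ and $h^2(P,P')=\sum_j(\sqrt{P_j}-\sqrt{P_j'})^2$. The constants $c$, $C$ and those implicit in $\lesssim$ are absolute.

## 3. Statistical Methodology

### 3.1. A New Reduction of Interval Data

Fix a reference law $Q_0$ with Turnbull distribution $u$ and distribution function $F_0$. Fix $t=2^{-\Lambda}$, where $\Lambda$ is a positive integer, and put $\alpha_e=Q_0(e)/u(e)$. We give each interval a random label in four steps.

*Step 1: local scales.* For each power of two $r\in[t^2,1]$, let
$$A_r(x)=1+t^2-\sum_{e\ni x,\ u(e)>tr}\alpha_e .$$
Let $\rho_x$ be the largest $r$ with $A_r(x)\ge r$. It exists by (2.1). Call $e$ *long* if $u(e)>t\rho_x$ for some $x\in e$, and put
$$A(x)=1+t^2-\sum_{\text{long }e\ni x}\alpha_e .$$

*Step 2: cells.* Working from the left, cut the grid into consecutive cells $\mathsf c$. Make each cell as long as possible, subject to being a single point or satisfying
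$$\max_{\mathsf c}A\le2\min_{\mathsf c}A,\qquad u(\mathsf c)\le \tfrac t2\min_{\mathsf c}A. \tag{3.1}$$
An interval contained in a cell is *inner*, and its label is that cell. All other intervals are *outer*.

*Step 3: groups.* For each power of two $w\in[t^3,1/2]$, give $e$ the indices $i=\lfloor F_0(a-1)/w\rfloor$ and $i'=\lfloor F_0(b)/w\rfloor$. The *scale* of $e$ is the largest $w$ for which $i'-i\ge2$. Intervals with the same scale and the same indices at that scale form a *group*. An outer interval with no scale is *narrow*. Its label consists of the cell containing $a$ and the number $\lfloor F_0(a-1)/t^3\rfloor$.

*Step 4: tiles.* Consider a group of scale $w$. Put $\eta=t^2w$, and let $P_0$ be the restriction of $Q_0$ to the outer intervals of the group, with total mass $|P_0|$.

Add a mass $\eta$, spread uniformly over the group's values of $a$, to the $a$-marginal of $P_0$. Assign to these values consecutive half-open subintervals of $[0,1)$ with lengths proportional to the resulting masses. Do the same for $b$. Map each outer interval to a uniform point in the product of its two subintervals, and regard $P_0$ as a measure on $[0,1)^2$.

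Call a dyadic rectangle *light* if its $P_0$-mass is at most $\eta$, and *heavy* otherwise. Let $D$ be the least integer with $2^D\ge1+|P_0|/\eta$. Every dyadic rectangle with a side of length $2^{-D}$ is light. For $0\le i\le D$, the tiling $\mathcal P_i$ consists of the dyadic rectangles $I\times J$ with $|I|=2^{-i}$ and $J$ maximal such that $I\times J$ is light. Bisecting $I$ divides a tile into two *half-tiles*. Define $\mathcal P_i'$ by exchanging the coordinates. Choose one of these $2(D+1)$ tilings uniformly at random. The label records the group, the tiling and the half-tile containing the point.

Write $B$ for this labeling, and $QB$ for the law of the label when the interval has law $Q$.

**Theorem 3.1.** *The labeling $B$ has at most $C\Lambda^3t^{-3}$ labels. For every interval law $Q_1$, with Turnbull distribution function $F_1$ and endpoint law $\mu_1$,*
$$\Big\{\int(F_1-F_0)^2\,d(\mu_0+\mu_1)\Big\}^{1/2}\le C\Lambda^3\{t+h(Q_0B,Q_1B)\}. \tag{3.2}$$
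*Moreover, the probability of each label, as a function of the interval, is a convex combination of indicators of sets $R\setminus R'$, where $R$ and $R'$ are possibly empty rectangles.*

The labels are chosen before $Q_1$, and $Q_1$ is unrestricted. Denote the left side of (3.2) by $d(Q_0,Q_1)$.

**Corollary 3.1.** *(a) If $|Q_1(R)-Q_0(R)|\le\varepsilon\le1/2$ for all rectangles $R$, then $d(Q_0,Q_1)\lesssim\varepsilon^{1/5}\log^{9/2}(1/\varepsilon)$.*

*(b) Let $\widehat Q$ be the empirical law of $n$ independent draws from $Q_0$. For every $z>0$, with probability at least $1-e^{-z}$, we have $d(Q_0,\widehat Q)\lesssim(\log n)^5(n^{-1/5}+\sqrt{z/n})$.*

Proposition 4.1 shows that the exponent $1/5$ in (a) cannot be increased. Hence the exponent $3$ in the number of labels cannot be decreased.

### 3.2. Label Based Sure Independence Screening

Let $n_{+k}$ and $n_{-k}$ count the observations with $X_k=1$ and $X_k=0$. Put $\kappa=\log(np)$ and
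$$t_k=\Big(\frac{\kappa}{n_{+k}^2}\Big)^{1/7}+\Big(\frac{\kappa}{n_{+k}}\Big)^{1/2}+\Big(\frac{\kappa}{n_{-k}}\Big)^{1/5}.$$
For each $k$, round $C_0t_k$ up to a power of two $t$, where $C_0$ is a large absolute constant. Discard $k$ if $t>1/2$ or either count is zero. Otherwise, build $B$ from the empirical law $\widehat Q$ of the intervals with $X_k=0$, and label the intervals with $X_k=1$. Compare these labels with $\widehat QB$ by the test of Lemma S.4, which combines a scan statistic with a vote among chi-squared statistics. Let $\widehat{\mathcal D}$ be the set of $k$ for which the test rejects.

**Theorem 3.2.** *For every joint law of $(\mathcal I,X_1,\dots,X_p)$, with probability at least $1-1/n$, the set $\widehat{\mathcal D}$ contains no null predictor and contains every $k$ with $\omega_k\ge C(\log n)^{9/2}t_k$.*

The converse applies even to procedures that are allowed many false selections.

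**Theorem 3.3.** *Let $p\ge2$, $0<\pi\le1/2$ and $m=n\pi\ge\log p$. Consider laws, on grids of any size, with $\Pr(X_k=1)=\pi$ for all $k$. Suppose that a procedure selects at most $\sqrt p$ predictors in expectation whenever all predictors are null. Then there is a law with exactly one non-null predictor $k$ such that*
$$\omega_k\ge c\Big\{\Big(\frac{\log p}{m^2}\Big)^{1/7}+\Big(\frac{\log p}{m}\Big)^{1/2}\Big\}, \tag{3.3}$$
*but $k$ is selected with probability at most $p^{-1/8}$.*

*Remark.* In the setting of Theorem 3.3, suppose that $m\ge C\kappa$. (Otherwise (3.3) is already within a power of $\log n$ of the trivial bound $\omega_k\le1$.) Chernoff's bound gives $n_{+k}\ge m/2$ and $n_{-k}\ge n/4$ for all $k$, with probability at least $1-1/n$. If $m\le n^{7/10}\kappa^{-1/5}$, then $(\kappa/n)^{1/5}\le(\kappa/m^2)^{1/7}$. Since $\kappa\lesssim\log n\log p$, the two theorems then match up to powers of $\log n$. For comparison, the accuracy that Corollary 3.1(b) guarantees for Turnbull's estimator in the rare group is only of order $m^{-1/5}$.

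## 4. A Least Favorable Example

Fix a small absolute constant $\gamma$. Let $N$ be large, and put $M=4\lceil\gamma^3N^2\rceil$. Divide the grid $\{1,\dots,2MN\}$ into *sites* $\{2i-1,2i\}$. Divide the sites into $N$ consecutive *periods* of $M$ sites, and each period into consecutive pairs of sites.

A site of type $(q_1,q_2,q_3)$ puts these weights on the intervals $\{2i-1\}$, $\{2i\}$ and $\{2i-1,2i\}$. Its associated function is
$$\Gamma(x,x')=q_1\log x+q_2\log x'+q_3\log(x+x')-x-2x',\qquad x,x'\ge0 .$$
We use the following types. Each arrow gives the unique maximizer of $\Gamma$, as differentiation shows.

| Position of the pair | Both sites under $Q_0$ | The two sites under $Q_\sigma$ |
|---|---|---|
| First half of a period | $(2,3,3)\to(4,2)$ | $(4,0,0)\to(4,0)$ and $(0,6,6)\to(0,6)$ |
| Second half of a period | $(0,2,2)\to(0,2)$ | $(0,4,0)\to(0,2)$ and $(0,0,4)\to(4,0)$ |

A sign $\sigma_j$ determines the order of the two types in pair $j$. Let $u$ be the vector of maximizers in the $Q_0$ column. In both laws, also put weight $u(e_i)>0$ on
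$$e_i=\{2i+1,\dots,2i+2M-1\}\cap\{1,\dots,2MN\},\qquad1-M\le i<MN .$$
The two laws have the same total weight, and we normalize by it.

The average of $Q_\sigma$ over $\sigma$ is $Q_0$. Yet for every $\sigma$, the mass preferred by a pair falls from 12 to 10 in the first half of a period and rises from 4 to 6 in the second half. The intervals $e_i$ cover almost exactly one period, so they barely resist this shift.

**Proposition 4.1.** *For all sufficiently large $N$ and every $\sigma$,*
$$\int|F_\sigma-F_0|\,d\mu_0\gtrsim N^{-1},\qquad\sup_R|Q_\sigma(R)-Q_0(R)|\lesssim N^{-5},$$
*where the supremum is over rectangles. The first bound also holds with uniform weights on the grid.*

Thus the lower bound also applies to the area between the two curves. By Section 2, all of these laws can be realized under coarsening at random.

## 5. Conclusion and Discussion

We have determined the screening boundary for rare binary predictors, up to powers of $\log n$, uniformly over all interval laws on finite grids. The exponent $2/7$ comes from testing a histogram with $t^{-3}$ classes at Hellinger distance $t$, which takes about $t^{-3/2}t^{-2}$ observations.

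The results have limits. For common predictors and polynomial $p$, they place the boundary between $n^{-2/7}$ and $n^{-1/5}$, up to logarithms, without determining it. A predictor that changes only the way salaries are reported is not null and may be selected. Finally, the constants and logarithmic factors have not been optimized, and we make no claim about performance at particular sample sizes.

## Supplementary Materials

### S.1. A Witness for the Difference of Two Turnbull Distributions

Let $v$ be a Turnbull distribution of $Q_1$. Put $\beta_e=Q_1(e)/v(e)$ and $j_e=\alpha_e+\beta_e$. These ratios behave like the currents of the fixed-energy networks of Abrams and Kenyon (2017).

We use the convex clustering map of Hocking et al. (2011). Merging properties such as (c) below are known in that literature (Chiquet, Gutierrez, and Rigaill 2017).

**Lemma S.1.** *Given real points $X_i$ with weights $w_i>0$ and $\sum w_i\le3$, let $Z$ minimize*
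$$\tfrac12\sum_iw_i(Z_i-X_i)^2+\tau\sum_{i<k}w_iw_k|Z_i-Z_k| .$$
*Norms and inner products are weighted by $w$.*

*(a) $|Z_i-X_i|\le3\tau$.*

*(b) $\|Z-Z'\|^2\le\langle Z-Z',X-X'\rangle$ for two inputs with the same weights.*

*(c) Suppose that a set $S$ of the points has total weight $w_S$ and diameter at most $\tau w_S$. Then $Z$ is constant on $S$. The fitted values are unchanged if $S$ is replaced by one point of weight $w_S$ at its weighted mean.*

*Proof.* The minimizer is characterized by $X_i-Z_i=\tau\sum_kw_k\sigma_{ik}$, where $\sigma$ is antisymmetric and $\sigma_{ik}$ is a subgradient of $|\cdot|$ at $Z_i-Z_k$. This gives (a), and monotonicity of subgradients gives (b). For (c), solve the merged problem. Set $\sigma_{ik}=\sigma_{Sk}$ for $i\in S$, $k\notin S$, and $\sigma_{ik}=(X_i-X_k)/(\tau w_S)$ for $i,k\in S$. These values satisfy the conditions of the original problem. ∎

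Lay the grid points along $[0,2]$ as consecutive segments of lengths $\ell_x=u_x+v_x$. An interval $e$ becomes a segment $[e^-,e^+]$ of length $\ell(e)$.

**Lemma S.2.** *Let $\theta$ be continuous on $[0,2]$ and vanish at both ends. Suppose that on the segment of each $x$ it is affine and satisfies $|\theta|\le8t\rho_x^2$. Then there are a number $\mathcal E\ge0$ and a step function $g$ such that, with $f(e)$ the average of $g$ over $[e^-,e^+]$,*
$$(Q_0+Q_1)f^2+t^2\!\int g^2\le\mathcal E, \tag{S.1}$$
$$\mathcal E\le2(Q_1-Q_0)f+\int g\,d\theta+t\sqrt{2\mathcal E}, \tag{S.2}$$
$$d^2(Q_0,Q_1)\lesssim t^2+\mathcal E. \tag{S.3}$$

*Proof.* Ignore grid points with $\ell_x=0$ and intervals with $j_e=0$. Let $\varphi(0)=0$, and let $\varphi$ have slope $(v_x-u_x)/\ell_x$ on the segment of $x$. Thus $\varphi$ interpolates $F_1-F_0$. Let $\varphi_e$ be its chord over $[e^-,e^+]$, with slope $s_e=\{v(e)-u(e)\}/\ell(e)$. The function $y-\varphi(y)$ is nondecreasing and rises by $2u(e)$ over this segment. Hence
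$$|\varphi_e-\varphi|\le2u(e). \tag{S.4}$$

*An identity.* Define the continuous function
$$\psi=(2+t^2)\varphi+\sum_ej_e(\varphi_e-\varphi)1_{[e^-,e^+]} .$$
By (2.1), $\varphi'=1$ on the segment of $x$ if $\sum_{e\ni x}\alpha_e<1$, and $\varphi'=-1$ there if $\sum_{e\ni x}\beta_e<1$. Therefore $(2-\sum_{e\ni x}j_e)\varphi'=\sum_{e\ni x}(\beta_e-\alpha_e)$, and
$$\psi'=t^2\varphi'+\sum_{e\ni x}\{\beta_e(1+s_e)-\alpha_e(1-s_e)\}=t^2\varphi'+2\sum_{e\ni x}\frac{Q_1(e)-Q_0(e)}{\ell(e)}. \tag{S.5}$$

*The points to be clustered.* Call $e\ni x$ *far at $x$* if $u(e)>t\rho_x$, and *near at $x$* otherwise. For $y$ in the closed segment of $x$, take a point $X_e=\varphi_e(y)$ of weight $j_e$ for each far $e$. Add one point $X_0$ with weight and position
$$w_x=2+t^2-\sum_{\rm far}j_e,\qquad X_0=\frac1{w_x}\Big\{\psi(y)+\theta(y)-\sum_{\rm far}j_eX_e\Big\}.$$
The total weight is $2+t^2$, and the weighted sum is $\psi(y)+\theta(y)$. By (2.1),
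$$w_x\ge A_{\rho_x}(x)\ge\rho_x,\qquad w_x\ge t^2+\sum_{\rm near}j_e .$$
Also $w_x(X_0-\varphi)=\sum_{\rm near}j_e(\varphi_e-\varphi)+\theta$, so (S.4) gives $|X_0-\varphi|\le10t\rho_x$.

Apply Lemma S.1 with $\tau=20t$ at both ends of each segment, and interpolate the fitted values linearly. Put $Z_e=Z_0$ where $e$ is near.

*Continuity.* Let $y$ be the common end of the adjacent segments of $x$ and $x'$, and put $\rho=\max(\rho_x,\rho_{x'})$. In each of the two configurations at $y$, let $S$ consist of all points except those intervals that are far at both $x$ and $x'$.

An interval in $S$ either has an end at $y$ or is near on the other side. So all points of $S$ lie within $10t\rho$ of $\varphi(y)$. The two sets $S$ have the same weighted mean and the same weight, which is at least $\max(w_x,w_{x'})\ge\rho$. By Lemma S.1(c), both configurations reduce to the same merged problem.

It follows that $Z_0$, each $Z_e$ and $\|Z\|$ are continuous, and that $Z_e=Z_0$ at $e^-$ and $e^+$. At $y=0$ and $y=2$, all points and fitted values are zero.

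*The estimates.* Put $g=Z_0'$ and $\mathcal E=\int\|Z'\|^2$. Then
$$\mathcal E\ge\sum_ej_e\int_{e^-}^{e^+}(Z_e')^2+t^2\!\int g^2 .$$
The average of $Z_e'$ over $[e^-,e^+]$ is $f(e)$, and $j_e\ell(e)\ge Q_0(e)+Q_1(e)$. Jensen's inequality gives (S.1).

On each segment, Lemma S.1(b) gives
$$\|Z'\|^2\le\langle Z',X'\rangle=g(\psi'+\theta')+\sum_{e\ni x}j_es_e(Z_e'-Z_0').$$
For each $e$, the last term integrates to zero over $[e^-,e^+]$. Now (S.5), (S.1) and $|\varphi'|\le1$ give (S.2).

Finally, $\|Z\|\le\int\|Z'\|\le\sqrt{2\mathcal E}$ everywhere. By Lemma S.1(a) and convexity, $\|X\|^2\lesssim t^2+\mathcal E$ everywhere. Near intervals satisfy $|\varphi_e-X_0|\le12t$, so $\sum_{e\ni x}j_e\varphi_e^2\lesssim t^2+\mathcal E$ on each segment. Integrate this over $[0,2]$ and use
$$\int_{e^-}^{e^+}\varphi_e^2\ge\frac{\ell(e)}6\{\varphi(e^-)^2+\varphi(e^+)^2\}$$
to obtain (S.3). ∎

### S.2. A Bound from the Tiles

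Dyadic rectangles are a standard device in distribution testing (e.g., Diakonikolas, Kane, and Liu 2024). Here we need a bound that improves when the test function has small $L_2$ norm.

**Lemma S.3.** *Let $P_0$, $\eta$ and $D$ be as in Step 4, and let $P_1$ be any finite measure on $[0,1)^2$. Let $H^2$ be the sum, over all the tilings, of the squared Hellinger distances between the half-tile masses of $P_0$ and $P_1$. Suppose that $f(x,y)=\sum_kc_k1\{x\ge a_k,y\ge b_k\}$, with $(a_k,b_k)\in[0,1)^2$ and $\sum|c_k|=V$. Then*
$$|(P_1-P_0)f|\lesssim(D+1)^2(H+\sqrt\eta)(\|f\|+\sqrt\eta\,V),$$
*where the norm is that of $L_2(P_0+P_1)$.*

*Proof.* A tile $T$ with $P_1(T)>4\eta$ satisfies $P_1(T)\le4\{\sqrt{P_1(T)}-\sqrt{P_0(T)}\}^2$. Remove the mass of $P_1$ on all such tiles. The removed mass is at most $4H^2$, so $P_1f$ changes by at most $2H\|f\|$. Afterwards each tile has $(P_0+P_1)$-mass at most $5\eta$, and the Hellinger distance for each tiling is at most $3H$. By the Cauchy–Schwarz inequality, every function $s$ that is constant on the half-tiles of one tiling satisfies
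$$|(P_1-P_0)s|\le3\sqrt2\,H\|s\|. \tag{S.6}$$

*An adapted partition.* Let $\nu$ put mass $|c_k|$ at $(a_k,b_k)$, and let $\nu_1,\nu_2$ be its marginals. Start from the unit square and split every heavy rectangle $I\times J$. Bisect $I$ if $\nu_1(I)\ge\nu_2(J)$, and bisect $J$ otherwise. Each terminal rectangle $R=I\times J$ is a tile of one of the tilings.

The oscillation of $f$ on $R$ is at most $o_R=\nu_1(I)+\nu_2(J)$. Let a hat denote the dyadic parent, with $[0,1)$ its own parent. The splitting rule gives $\nu_2(J)\le\nu_1(\hat I)$ and $\nu_1(I)\le\nu_2(\hat J)$. Therefore
$$\sum_Ro_R^2\le4\sum_R\nu_1(\hat I)\nu_2(\hat J)\lesssim(D+1)^2V^2. \tag{S.7}$$

*A decomposition.* Let $(x,y)$ lie in a terminal rectangle $R$ with sides $2^{-i_*}$ and $2^{-j_*}$. Let $x_i$ and $y_i$ be $x$ and $y$ rounded down to multiples of $2^{-i}$, and put $\bar f(x,y)=f(x_{i_*},y_{j_*})$. Up to an error of at most $\nu(R)$,
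$$f(x,y)=\bar f+\{f(x,y_{j_*})-\bar f\}+\{f(x_{i_*},y)-\bar f\}.$$

Telescope the first brace along $x_{i_*},\dots,x_D,x$. Its last increment is at most the $\nu$-mass of the tile of $\mathcal P_D$ containing the point, because that tile is a full strip. For $i<D$, let $T_i$ be the tile of $\mathcal P_i$ containing the point, let $y'$ be its lower edge, and put
$$s_i=1\{i_*\le i\}\{f(x_{i+1},y')-f(x_i,y')\}.$$
When $i_*\le i$, the second side of $T_i$ contains that of $R$. So $s_i$ differs from the $i$th increment by at most $\nu(T_i)$. Also $|s_i|\le o_R$.

The set $\{i_*>i\}$ is a union of heavy rectangles of width $2^{-i}$, and hence a union of tiles of $\mathcal P_i$. Thus $s_i$ is constant on the half-tiles of $\mathcal P_i$. Treating the second brace symmetrically, we obtain
$$\Big|f-\bar f-\sum_{i<D}(s_i+s_i')\Big|\le2\sum_{\text{tiles }T}\nu(T)1_T .$$

The right side has $(P_0+P_1)$-integral $O\{(D+1)\eta V\}$. By (S.7), each of $s_i$, $s_i'$ and $f-\bar f$ has norm $O\{(D+1)\sqrt\eta\,V\}$. Split $\bar f$ into $2(D+1)$ disjointly supported pieces, one for each tiling. Applying (S.6) to these pieces and to each $s_i$ and $s_i'$ proves the lemma. ∎

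### S.3. Proofs of Theorem 3.1 and Corollary 3.1

*Long intervals.* The intervals with $u(e)>t$ have total $\alpha$-weight at most $1/t$. Fix a power of two $r\in(t^2,1]$, and consider the long intervals with $tr/2<u(e)\le tr$. Each meets $U_r=\{x:\rho_x<r\}$.

Apply the greedy piercing algorithm to their traces on $U_r$. It gives $s$ points of $U_r$ that meet all these intervals, and $s$ of the intervals with disjoint traces. No grid point lies in three of the latter, since one of the three would lie in the union of the other two. Hence $s\le4/(tr)$.

At each piercing point $x$, the intervals with $u(e)\le tr$ have $\alpha$-weight at most $A_r(x)<r$. Summing over $r$ gives $\sum_{\rm long}\alpha_e\lesssim\Lambda/t$. The same bound therefore holds for the total variation of $A$.

*Cells.* The maximality of $\rho_x$ gives $t^2\le A(x)\le A_{\rho_x}(x)\le2\rho_x$. By (2.1), the intervals through $x$ that are not long have $\alpha$-weight at most $A(x)$.

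For a cell $\mathsf c$ other than the last, let $\mathsf c^+$ be $\mathsf c$ together with the next grid point. Since $\mathsf c^+$ violates (3.1),
$$\max_{\mathsf c^+}A\le2\operatorname{osc}_{\mathsf c^+}A+2u(\mathsf c^+)/t .$$
These bounds sum to $O(\Lambda/t)$. Every outer interval contains the last point of such a cell. Hence
$$\#\{\text{cells}\}\lesssim\Lambda t^{-3},\qquad\sum_{\rm outer}\alpha_e\lesssim\Lambda/t. \tag{S.8}$$

If $\mathsf c$ has more than one point, (3.1) shows that no $e\subset\mathsf c$ is long. Consequently, for all $x\in\mathsf c$,
$$Q_0(e\subset\mathsf c)\le u(\mathsf c)\max_{\mathsf c}A\le4t\rho_x^2. \tag{S.9}$$

*Groups and labels.* A group $G$ of scale $w$ has $i'-i\in\{2,3\}$. It is a rectangle, and its members satisfy $w<u(e)<4w$. It has a smallest member, its *core*, and a largest member, its *span*. At scale $w$ there are at most $2/w$ groups, and each grid point lies in at most eight spans. In particular, $\sum_G\eta_G\lesssim\Lambda t^2$.

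A group has $D\lesssim\Lambda$. For each pair of side lengths, it has at most $|P_0|/\eta_G$ heavy rectangles. It therefore has $O\{\Lambda^2(1+|P_0|/\eta_G)\}$ labels. By (S.8),
$$\sum_G|P_0|/\eta_G\le4t^{-2}\sum_{\rm outer}\alpha_e\lesssim\Lambda t^{-3}.$$
There are $O(\Lambda t^{-3})$ inner and narrow labels, so the total is $O(\Lambda^3t^{-3})$.

Each inner or narrow class is a rectangle. Within a group, the inner intervals form a rectangle, because they all lie in the cell containing the core. The probability of a tile label is the indicator of the outer members times a product of unimodal $[0,1]$-valued functions of $a$ and of $b$. Decomposing these functions into level sets proves the last assertion of the theorem.

*The inequality.* Put $h=h(Q_0B,Q_1B)$. In each cell, let $q_0$ and $q_1$ be the inner masses of $Q_0$ and $Q_1$. Scale down the larger inner part so that both have mass $\min(q_0,q_1)$. Let $Q_0'$ and $Q_1'$ be the resulting measures, summed over cells, and put
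$$\theta(y)=-2\sum_e\{Q_1'(e)-Q_0'(e)\}\frac{|[e^-,e^+]\cap[0,y]|}{\ell(e)} .$$
This function vanishes at cell boundaries and on one-point cells. In any other cell, $|\theta|\le2q_0\le8t\rho_x^2$ by (S.9). So Lemma S.2 applies, and $\int g\,d\theta=-2(Q_1'-Q_0')f$. We bound the right side of (S.2) in three parts, taking norms in $L_2(Q_0+Q_1)$.

First, in a cell only the unmatched inner mass remains. It contributes at most $4|\sqrt{q_1}-\sqrt{q_0}|\,\|f1_{e\subset\mathsf c}\|$. The sum over cells is at most $4h\sqrt{\mathcal E}$.

Second, narrow intervals have $u(e)<2t^3$. By (S.8), their $Q_0$-mass is $O(\Lambda t^2)$, so their $Q_1$-mass is $O(\Lambda t^2+h^2)$. They contribute $O\{(\sqrt\Lambda\,t+h)\sqrt{\mathcal E}\}$.

Third, consider a group $G$. For $y$ in its span, let $[y^-,y^+]$ be the smallest segment containing $y$ and the core. For $e\in G$,
$$\frac{1\{e^-\le y\le e^+\}}{\ell(e)}=\int_0^\infty \exp\{-z(y^+-y^-)\}\,k_z(y^--e^-)\,k_z(e^+-y^+)\,dz,$$
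where $k_z(s)=\exp(-zs)1\{s\ge0\}$. The last two factors are unimodal $[0,1]$-valued functions of $a$ and of $b$. Their product is a convex combination of rectangle indicators, and each of these is a signed sum of four quadrant indicators. Thus $f$ has the form required in Lemma S.3, with
$$V_G\le4\int_{\rm span}\frac{|g(y)|}{y^+-y^-}\,dy .$$
The core has length at least $w$, so $\int(y^+-y^-)^{-2}dy\le3/w$. Hence $V_G^2\le48w^{-1}\int_{\rm span}g^2$, and
$$\sum_G\eta_GV_G^2\lesssim\Lambda t^2\!\int g^2\le\Lambda\mathcal E .$$
Because the tiling is chosen uniformly, $\sum_GH_G^2\lesssim\Lambda h^2$. By Lemma S.3, (S.1) and the Cauchy–Schwarz inequality, the outer members of all groups contribute $O\{\Lambda^3(t+h)\sqrt{\mathcal E}\}$.

Together, the three parts give $\sqrt{\mathcal E}\lesssim\Lambda^3(t+h)$. Now (S.3) proves (3.2). ∎

*Proof of Corollary 3.1.* Let $K$ be the number of labels. In (a), each label probability changes by at most $2\varepsilon$, so $h^2\le2K\varepsilon$. Take $t\asymp\varepsilon^{1/5}$.

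In (b), the Kullback–Leibler divergence of the empirical label law from $Q_0B$ exceeds $\{K\log(n+1)+z\}/n$ with probability at most $e^{-z}$, by the method of types (Cover and Thomas 2006, Chapter 11). The same argument gives $\mathrm E\exp(n\,\mathrm{KL})\le(n+1)^K$. Since $\widehat QB$ is the conditional mean of the empirical label law, Jensen's inequality transfers this moment bound, and hence the tail bound, to $\widehat QB$. Use $h^2\le\mathrm{KL}$ and take $t\asymp n^{-1/5}$. ∎

### S.4. Proof of Theorem 3.2

The chi-squared statistic below is that of Acharya, Daskalakis, and Kamath (2015). Its use against Hellinger alternatives is due to Daskalakis, Kamath, and Wright (2018). The dependence on the error probability parallels Diakonikolas et al. (2018).

**Lemma S.4.** *Let $N_1,\dots,N_K$ be independent Poisson variables with means $a_j$. Given $b_j\ge0$, put $d_j=(\sqrt{a_j}-\sqrt{b_j})^2$. Let $s$ be a positive integer, and suppose that $K\varepsilon\ge\sqrt{Ks}+s\log(2K)$. There is a randomized test, depending only on $(b_j)$, $\varepsilon$ and $s$, that accepts if $\max d_j\le\varepsilon$ and rejects if $\sum d_j\ge CK\varepsilon$, with error probability at most $Ce^{-cs}$ in either case.*

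*Proof.* Put $S=K\varepsilon/s$. Then $S\ge\log(2K)$, $S^2\ge K/s$ and $S\ge1/\varepsilon$. The test rejects if either of the following two tests rejects.

*The scan.* The Poisson Chernoff bound gives $\Pr(|\sqrt{N_j}-\sqrt{a_j}|\ge z)\le2e^{-z^2}$. Hence $\mathrm E\exp\{(\sqrt{N_j}-\sqrt{a_j})^2/2\}\le3$. By a union bound, with probability at least $1-e^{-s}$, every sum of at most $s$ of these squares is at most $C_1Ss$.

Reject if the sum of the $\min(s,K)$ largest values of $(\sqrt{N_j}-\sqrt{b_j})^2$ exceeds $(1+\sqrt{C_1})^2Ss$. On the event above, this test accepts under the null. It rejects if the $\min(s,K)$ largest $d_j$ sum to more than $C_2Ss$, where $C_2=(1+2\sqrt{C_1})^2$.

It remains to treat alternatives with $K>s$ in which the other $d_j$ are each at most $C_2S$ and sum to at least $(C-C_2)Ss$.

*The vote.* If $K>s$, assign the indices independently and uniformly to $s$ blocks. Put $b_j'=b_j+\varepsilon$, and in each block compute
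$$T=\sum_j\frac{(N_j-b_j')^2-N_j}{b_j'} .$$Its mean is $\Delta=\sum\Delta_j$, where $\Delta_j=(a_j-b_j')^2/b_j'$. Its variance is $\sum\{2(a_j/b_j')^2+4(a_j/b_j')\Delta_j\}$, and $a_j/b_j'\le1+\sqrt{\Delta_j/\varepsilon}$. At least $0.9s$ blocks have size at most $10K/s$. For these blocks,
$$\operatorname{Var}T\lesssim S^2+S\Delta+S^{1/2}\Delta^{3/2}. \tag{S.10}$$
Reject if $T>C_3S$ in more than half of the blocks.

Under the null, $\Delta_j\le8\varepsilon$, so these blocks have $\Delta\le80S$. For large $C_3$, each votes for rejection with probability at most $0.1$, by Chebyshev's inequality.

Under the remaining alternatives, fix a set of $\lceil s/10\rceil$ blocks. For large $C$, Chernoff's bound shows that the sum of the remaining $d_j$ in these blocks is below half its mean with probability at most $e^{-2s}$. Take a union bound over at most $2^s$ sets. With probability at least $1-e^{-s}$, at least $0.9s$ blocks have $\sum d_j\ge(C-C_2)S/2$. Since $\Delta_j\ge d_j/2-\varepsilon$, (S.10) then shows that at least $0.8s$ blocks vote for rejection with probability at least $0.9$.

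The votes are independent given the assignment, so Hoeffding's inequality completes both cases. ∎

Fix $k$ and condition on the observed values of $X_k$. Drop the index $k$ and write $m=n_+$. If the predictor is discarded at the outset, the threshold in Theorem 3.2 exceeds one, and there is nothing to prove.

The differences of two rectangles form a class of bounded Vapnik–Chervonenkis dimension. We use the relative deviation inequality for such a class (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). It implies that, with probability at least $1-e^{-z}$, every member $S$ satisfies
$$\Big\{\sqrt{\widehat Q(S)}-\sqrt{Q_-(S)}\Big\}^2\lesssim\frac{\log(2n_-)+z}{n_-} .$$
Take $z=3\kappa$. For large $C_0$, the bound is at most $t^5$. The function $(\sqrt x-\sqrt y)^2$ is jointly convex, so the last assertion of Theorem 3.1 gives
$$\Big\{\sqrt{(\widehat QB)_j}-\sqrt{(Q_-B)_j}\Big\}^2\le t^5\quad\text{for every label }j, \tag{S.11}$$
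even though $B$ depends on $\widehat Q$. Condition on a reference sample for which these bounds hold.

Add empty labels so that $K=\lceil C\Lambda^3t^{-3}\rceil$. Draw a Poisson number with mean $m/2$, and label that many of the intervals with $X_k=1$. The number exceeds $m$ with probability at most $e^{-m/6}$, in which case we discard $k$. Apply Lemma S.4 with
$$b_j=\frac m2(\widehat QB)_j,\qquad\varepsilon=\frac m2t^5,\qquad s=\lceil C_4\kappa\rceil .$$
Choose $C_4$ large and then $C_0$ large. The hypothesis of the lemma holds because $m^2t^7\ge C_0^7\kappa$ and $mt^2\ge C_0^2\kappa$. The total failure probability for this predictor is at most $1/(np)$.

If $k$ is null, then $Q_+=Q_-$, and (S.11) is the condition for acceptance.

Suppose next that the condition for rejection fails. Then $h(Q_+B,\widehat QB)\lesssim\Lambda^{3/2}t$, and (S.11) gives the same bound for $Q_-$. Let $\widehat F$ and $\widehat\mu$ correspond to $\widehat Q$. The distribution functions of $\widehat\mu$ and $\mu_-$ differ by at most $2t^{5/2}$, and $|F_+-\widehat F|$ has total variation at most two. Applying Theorem 3.1 twice gives
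$$\omega_k\le\int|F_+-\widehat F|\,d\widehat\mu+4t^{5/2}+\int|\widehat F-F_-|\,d\mu_-\lesssim\Lambda^{9/2}t .$$
Since $\Lambda\lesssim\log n$, every predictor above the stated threshold satisfies the condition for rejection. A union bound over $k$ completes the proof. ∎

### S.5. Proofs of Proposition 4.1 and Theorem 3.3

*Proof of Proposition 4.1.* Work with the unnormalized weights, and maximize
$$\Psi(v)=\sum_eQ(e)\log v(e)-(M+1)\sum_xv_x$$
over nonnegative vectors. The maximizers are the Turnbull distributions multiplied by $|Q|/(M+1)$. Each odd grid point lies in $M$ of the intervals $e_i$, and each even point lies in $M-1$ of them. Hence
$$\Psi(v)=\text{const}+\sum_{\rm sites}\Gamma(v)-\sum_iu(e_i)\,\phi\Big(\frac{v(e_i)}{u(e_i)}\Big),\qquad\phi(z)=z-1-\log z\ge0. \tag{S.12}$$
For $Q_0$, the unique maximizer is therefore $u$. Its total mass is $4MN$, so the common total weight of the laws is $4MN(M+1)\asymp N^5$.

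The laws $Q_0$ and $Q_\sigma$ give equal weight to the intervals of each pair of sites. A rectangle contains all or none of these intervals, except for at most four pairs. This proves the second assertion.

For $Q_\sigma$, let $v^*$ be the vector of site maximizers, and let $\Phi$ be the cumulative sum of $v^*-u$. This function vanishes at the ends of periods, has bounded increments and is $O(M)$. Its values at the ends of pairs repeat from period to period. Consider the vector that equals $u+\vartheta_k(v^*-u)$ in period $k$, where
$$\vartheta_k=\min\Big\{1,\frac{k-1}{\gamma N},\frac{N-k}{\gamma N}\Big\}.$$

This vector agrees with $u$ on the truncated intervals $e_i$, which lie in the first or last period. Every other $e_i$ has $u(e_i)\asymp M$, and its mass changes by $O\{1+M/(\gamma N)\}$. For large $N$, the last sum in (S.12) is therefore at most
$$CMN\Big(\frac1M+\frac{M}{\gamma^2N^2}\Big)\le C'\gamma MN .$$
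Only $O(\gamma MN)$ sites have $\vartheta_k<1$. At each of them the shortfall $\max\Gamma-\Gamma$ is bounded, because $\Gamma$ is concave and finite at $u$. It follows that every maximizer $v$ of $\Psi$ satisfies
$$\sum_{\rm sites}\{\max\Gamma-\Gamma(v)\}\le C\gamma MN,$$
with $C$ independent of $\gamma$.

Each $\Gamma$ is concave and upper semicontinuous, with a unique maximizer. So the $\ell_1$ distance from that maximizer is at most $1/32+C\{\max\Gamma-\Gamma\}$. For small $\gamma$, we conclude that $\|v-v^*\|_1\le MN/16$.

Let $G(i)$ be the cumulative sum of $v-u$ through site $i$. Over any $M/4$ consecutive sites in the first half of a period, $v^*-u$ sums to $-M/4+O(1)$. Thus, for $i$ in the first quarter of a period,
$$|G(i)|+|G(i+M/4)|\ge M/4-O(1)-\sum_{x\text{ in the period}}|v_x-v_x^*| .$$
Summing over the first quarters of all periods gives $\sum|G(i)|\gtrsim NM^2$, where the sum runs over the first halves. Finally,
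$$|F_\sigma(2i)-F_0(2i)|=\frac{|G(i)|}{4MN} .$$
For these $i$, the point $2i$ is the left endpoint of $e_i$, and $u(e_i)\ge M$. So it has weight at least $c/(MN)$ under both $\mu_0$ and the uniform distribution. The first assertion follows. ∎

*Proof of Theorem 3.3.* We use the random sign method (Ingster and Suslina 2003). Robins and Ritov (1997) used a related idea of hiding information in many small strata.

Under a base law $\mathbb P_0$, let $\mathcal I\sim Q_0$, and let the predictors be independent Bernoulli$(\pi)$ variables, independent of $\mathcal I$. Some $k$ is selected with probability at most $p^{-1/2}$. Define $\mathbb P_\sigma$ by changing the law of $\mathcal I$ given $X_k=1$ to $Q_\sigma$. All other predictors remain null, and $\omega_k\gtrsim1/N$ by Proposition 4.1.

We have $dQ_\sigma/dQ_0=1+\sum_j\sigma_j\xi_j$, where the $O(N^3)$ functions $\xi_j$ have disjoint supports and satisfy $Q_0\xi_j=0$ and $Q_0\xi_j^2\lesssim N^{-5}$. Let $\mathcal L$ be the likelihood ratio of the sample under the uniform mixture over $\sigma$. Then
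$$\mathrm E_0\mathcal L^2=\mathrm E_{\sigma,\sigma'}\Big(1+\pi\sum_j\sigma_j\sigma_j'Q_0\xi_j^2\Big)^n\le\prod_j\cosh(mQ_0\xi_j^2)\le\exp(Cm^2N^{-7}).$$
Take $N=\lceil C'(m^2/\log p)^{1/7}\rceil$ with $C'$ large. Then $\mathrm E_0\mathcal L^2\le p^{1/4}$. By the Cauchy–Schwarz inequality, $k$ is selected with probability at most $p^{-1/8}$ under the mixture, and hence under some $\mathbb P_\sigma$.

For the second term in (3.3), use exact observations on two grid points. Let $Q_0=(1/2,1/2)$, and let the alternative be $(1/2+z,1/2-z)$ with $z^2=\log p/(16m)$. Then $\omega_k=z/2$ and $\mathrm E_0\mathcal L^2=(1+4\pi z^2)^n\le p^{1/4}$, so the same argument applies. Choosing the example with the larger signal proves the theorem. ∎
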